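# Nearly Tight Lower Bounds on the Number of Decision Variables in Iterative Learning MPC with Convex Neural Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a neural certificate can replace the stored trajectory in iterative learning model predictive control (MPC) while the online problem stays convex. Trajectory-based schemes pay for a task of length $T$ with about $T$ integer choices or about $T$ continuous variables. We study certified regions that are unions of $R$ convex sets, each described by $m$ continuous variables and a network that is convex by construction. Our first plant is a single-input bank of weakly unstable oscillators with $n$ states, typical frequencies and a fuel budget. For networks of polynomial size and polylogarithmic depth, we prove $R(n+m)\ge T/\operatorname{polylog}T$ once $n$ exceeds a suitable power of $\log T$. The bound survives any constant-factor increase of the budget, and stored trajectories attain it up to the logarithmic factors for every $R\le T/n$. For a second, specially designed plant, we prove that a single convex region that contains the data and only stabilizable states needs $T/\operatorname{polylog}T$ variables with polynomial-size networks of any depth. The bounds are unconditional and asymptotic. They do not apply to networks with signed hidden weights.

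## I. Introduction

Model predictive control obtains long-term guarantees from a short prediction horizon by means of a terminal set and a terminal cost [1]. When a task is repeated, these components can be built from an earlier successful execution.

Iterative learning MPC does this by storing the execution. The terminal state must either equal one of the $T$ stored states [2] or, for linear systems, be a convex combination of them [3]. The first choice introduces about $T$ integer branches, and the second about $T$ continuous variables.

Hashimoto, Hashimoto, Kishida and Takai [4] removed this dependence by training a neural certificate on the stored states. Their online problem has no integer choices and no interpolation variables, but it is nonconvex. One would like to keep the saving and also have a convex problem, for instance by using an input convex neural network (ICNN) [5]. This paper shows that this is impossible in general with networks of polynomial size, already for linear plants.

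**Related works on iterative learning MPC:** Feasibility and non-increasing cost were established in [2], [3], and optimality of fixed points under a constraint qualification in [6]. These works analyze particular formulations and do not ask how small a formulation can be. Neural certificates are surveyed in [7], and ICNN terminal costs are used to shorten the horizon in [8].

**Related works on convex networks:** Hertrich and Loho [9] bounded ICNN size from below by extension complexity. For the convex hull of $T$ points, that quantity is at most $T$. Hertrich and Stargalla [10] proved exponential bounds for exact maxout representations of some polytopes that have small linear formulations. Depth bounds for exact representations appear in [11]. These results concern the network alone. An MPC also minimizes over inputs and auxiliary variables, and $T$ such variables make the network unnecessary.

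**Related works on the number of variables:** The closest result known to us is due to Conforti, Di Summa and Faenza [12]. They showed that polynomial-size linear formulations of the convex hull of two polytopes can require a number of extra variables linear in the dimension. Our first bound can be exponential in a power of the dimension, and it also allows nonlinear constraints and integer choices.

**Contributions:** First, we determine the trade-off between integer branches and continuous variables, up to logarithmic factors, for typical oscillator banks and convex networks of polynomial size and polylogarithmic depth (Theorems 1 and 2). The certificate need not contain the demonstration. It only has to certify some solution of the task. The proof uses the reweighting idea of [13] and a random test point, in the spirit of classical facet bounds [14].

Second, we remove the depth restriction for a designed plant, when the region is convex and contains the demonstration (Theorem 3). This proof adapts the approximation method [15] in its form for real-valued circuits [16], [17], with spread families [18], [19], [20]. Related covering lemmas under limited independence appear in [21], [22]. The step that accounts for decision variables is a reduction through probability measures with a common barycenter.

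## II. Preliminaries

In this section, we fix the class of descriptions to which the bounds apply.

### A. System description

We consider linear systems $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^n$, a fixed initial state $x_s$, and the origin as goal. A *demonstration* is a trajectory $\hat x_0=x_s,\hat x_1,\dots$ with $\hat x_t=0$ for $t>T$. The Euclidean norm is written $|\cdot|$.

**Definition 1.** A *convex network* of size $s$ is a sequence of real functions $h_1,\dots,h_s$, called gates, with output $H=h_s$. Each gate is either affine, or equals $\varphi(h_i,h_j)$ for earlier gates $h_i,h_j$ and a convex function $\varphi:\mathbb R^2\to\mathbb R$ that is nondecreasing in each argument. Affine gates have depth $0$. Any other gate has depth one more than its deeper argument.

The weights are arbitrary real numbers, and $\varphi$ may differ between gates. Nonnegative sums, maxima, ReLU, softplus, log-sum-exp, convex quadratics and Euclidean norms can all be built in this way. An ICNN with $L$ layers of width $W\ge2$ has size $O(LW^2)$ and depth $O(L\log W)$.

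**Definition 2.** A set $\Omega\subseteq\mathbb R^n$ has *type* $(R,m,s,\Delta)$, where $\Delta\ge1$, if

$$
\Omega=\bigcup_{\rho=1}^{R}\{x:\ H_\rho(x,w)\le0\text{ for some }w\in\mathbb R^m\},\tag{1}
$$

and each $H_\rho$ is a convex network of size at most $s$ and depth at most $\Delta$.

For an MPC problem, $x$ is the measured state, $w$ collects the continuous decision variables, and $\rho$ enumerates the integer assignments. Several constraints are combined by taking their maximum.

### B. Goal of this paper

We want to know how small $R$ and $m$ can be when $\Omega$ is the set of states that an MPC certifies.

**Remark 1.** The bounds concern the description of this set and are not running-time bounds. For example, a clock that switches among $R$ terminal sets gives $R$ branches in (1), although only one is used at a time.

## III. Proposed Construction

In this section, we introduce the two tasks and relate them to the usual terminal conditions.

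### A. The oscillator task

Let $n$ be even. Let $U$ be block diagonal, with planar rotations through angles $\theta_1,\dots,\theta_{n/2}$. Put

$$
b=\sqrt{2/n}\,(1,0,\dots,1,0)^\top,\qquad \lambda=2^{1/T},\qquad g_k=U^{-k}b\quad(k\in\mathbb Z).
$$

The plant has one input:

$$
x_{t+1}=\lambda U(x_t+bu_t),\qquad x_s=-\tfrac12g_T.\tag{2}
$$

Its solutions are

$$
x_t=\lambda^tU^t\Big(x_0+\sum_{\tau<t}\lambda^{-\tau}u_\tau g_\tau\Big).\tag{3}
$$

The *fuel* of a trajectory is $\sum_t|u_t|$. The demonstration coasts for $T$ steps and then applies $u_T=1$. It uses one unit of fuel and satisfies $|\hat x_t|\le1$.

**Definition 3.** For $K\ge1$, a set $\Omega$ is a *certified region with budget $K$* if:

- **(C1)** it contains the states $x_0,\dots,x_{T-1}$ of some trajectory from $x_s$ with fuel at most $K$;
- **(C2)** each of its points starts a bounded trajectory with fuel at most $K$.

### B. MPC formulation

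Take $\ell(x,u)=|u|+|x|^2/(T+1)$, and consider

$$
\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\ell(x_k,u_k)+V(x_N)
\quad\text{s.t.}\quad x_0=x,\ \ x_{k+1}=f(x_k,u_k),\ \ x_N\in\mathcal X_f.\tag{4}
$$

**Assumption 1.** The terminal cost is nonnegative. For each $x\in\mathcal X_f$, some $u$ satisfies $f(x,u)\in\mathcal X_f$ and $V(f(x,u))+\ell(x,u)\le V(x)$.

Let $\Omega$ consist of the states for which (4) has a feasible plan with objective at most $K$. Follow such a plan, and continue with the inputs of Assumption 1. The total cost is at most $K$, so the fuel is at most $K$ and the state tends to zero. Every shifted plan also has objective at most $K$, so the trajectory stays in $\Omega$.

Thus $\Omega$ is a certified region whenever $x_s\in\Omega$. This holds with $K=2$ if $\mathcal X_f$ contains the demonstration and $V$ is at most its cost-to-go. These are the undiscounted data conditions of [4].

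**Remark 2.** Safety certificates alone also give certified regions, for any objective and discount factor. Write $u=u^+-u^-$ with $u^\pm\ge0$, and add a fuel gauge $r_{t+1}=r_t-u_t^+-u_t^-$. Impose $0\le r\le K$ and a bound on $|x|$. Suppose that the terminal set is control invariant within these constraints and that the MPC is feasible at $(x_s,K)$. The projection of its feasible set onto $x$ then satisfies (C1) and (C2). The gauge counts as one more variable in (1).

### C. The covering task

Let $q$ be a prime power and $d=q^2+q+1$. By Singer's theorem [23], there is a set $D\subset\mathbb Z_d$ whose $d$ translates are the lines of a projective plane. Every line has $q+1$ points, every point lies on $q+1$ lines, and two distinct points lie on exactly one line.

Fix $J\ge1$. Split $\mathbb Z_{Jd}$ into $J$ *blocks* according to the residue modulo $J$. Identify block $i$ with the plane through $i+Jk\leftrightarrow k$. Let $S$ denote the cyclic shift $e_j\mapsto e_{j+1}$, and let $\chi$ be the indicator vector of $\{Jk:k\in D\}$. The state is $(z,r)\in\mathbb R^{Jd}\times\mathbb R^J$, the input lies in $[0,1]^2$, and

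$$
\begin{aligned}
z^+&=S\big(z+(\chi+(q+1)e_0)u_1-\chi u_2\big),\\
r^+&=S(r-e_0u_2).
\end{aligned}\tag{5}
$$

The demonstration starts at $(-(q+1)e_0,e_0)$. It applies $u_1=1$ at time $Jd$, $u_2=1$ at time $T=2Jd$, and zero otherwise. Before reaching the origin, it visits all the *spike states* and *line states*

$$
(-(q+1)e_j,\ e_{j\bmod J})\quad\text{and}\quad(S^j\chi,\ e_{j\bmod J}),\qquad j\in\mathbb Z_{Jd}.
$$

The vectors $S^j\chi$ are the indicators of all lines in all blocks.

## IV. Theoretical Properties

In this section, we prove the lower bound for (2), show that it is nearly attained, and then treat arbitrary depth using (5).

### A. Branches and variables

Define the coherence $\mu=\max_{1\le k<2T}|\langle g_0,g_k\rangle|$.

**Theorem 1.** *Suppose that (2) has a certified region with budget $K$ and type $(R,m,s,\Delta)$. Then*

$$
\frac{R(n+m+1)}{T}+\mu\ \ge\ \frac1\Lambda,
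\qquad
\Lambda=10^8K^4\Delta^2\ln(200s)\ln(200T).\tag{6}
$$

*If the angles are independent and uniform on $[0,2\pi]$, then, with probability at least $1-1/T$, every such region with $n\ge32\Lambda^2\ln(2T)$ satisfies*

$$
R(n+m+1)\ \ge\ \frac{T}{2\Lambda}.\tag{7}
$$

We need two lemmas. The first, a version of the reweighting theorem in [13], shows that many points in a space of few variables can be weighted so that no affine function concentrates on a few of them.

**Lemma 1.** *Let $y_1,\dots,y_M\in\mathbb R^{n+m}$ and $\alpha=2(n+m+1)/M$. There is a probability vector $\nu$ such that, for every affine function $A$, the vector $\beta_i=\nu_iA(y_i)$ satisfies $\|\beta\|_2^2\le\alpha\|\beta\|_1^2$.*

*Proof.* Put $a_i=(1,y_i)$. For $\zeta>0$, minimize

$$
\ln\det Q-\alpha\sum_i\sigma_i,\qquad Q=\zeta I+\sum_ie^{\sigma_i}a_ia_i^\top,
$$

over $\sigma\in(-\infty,0]^M$. The objective is coercive, so a minimizer exists. Its optimality conditions give

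$$
\tau_i:=e^{\sigma_i}a_i^\top Q^{-1}a_i\le\alpha,
$$

with equality when $\sigma_i<0$. Since $\sum_i\tau_i\le n+m+1$, at least $M/2$ of the $\sigma_i$ vanish. For any vector $c$, the Cauchy–Schwarz inequality gives

$$
e^{\sigma_i}(a_i^\top c)^2\le\alpha\Big(\zeta|c|^2+\sum_je^{\sigma_j}(a_j^\top c)^2\Big).
$$

Let $\zeta\to0$ along a sequence on which $(e^{\sigma_i/2})_i$ converges. The limit is nonzero. Normalize it to obtain $\nu$. Then

$$
\|\beta\|_\infty^2\le\alpha\|\beta\|_2^2\le\alpha\|\beta\|_\infty\|\beta\|_1 .
$$

Hence $\|\beta\|_\infty\le\alpha\|\beta\|_1$, which implies the claim. ∎

The second lemma shows that a convex network accepts every point that passes a short list of linear tests.

**Lemma 2.** *Let $H$ be a convex network of size at most $s$ and depth at most $\Delta$, where $\Delta\ge1$. Let $H(y_i)\le0$ for all $i$, let $\nu$ be a probability vector, and put $\bar y=\sum_i\nu_iy_i$. For linear functionals on $E=\operatorname{span}\{y_i-\bar y:\nu_i>0\}$, define the norm*

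$$
\|A\|_\nu=\sum_{i:\nu_i>0}\nu_i|A(y_i-\bar y)|.
$$

*There is a list of at most $2s$ functionals of norm one with the following property. If $v\in E$ satisfies $|A(v)|\le\varepsilon:=1/(8\Delta)$ for every listed $A$, then $H(\bar y+v)\le0$.*

*Proof.* Translate so that $\bar y=0$, discard points of zero weight, and restrict all gates to $E$.

Assign to each gate $h$ a linear functional $p_h$ with $h\ge h(0)+p_h$. For an affine gate, take its linear part. For $h=\varphi(h',h'')$, take $p_h=a_1^0p_{h'}+a_2^0p_{h''}$, where $a^0\ge0$ is a subgradient of $\varphi$ at $(h'(0),h''(0))$.

Associate with $h$ the space $\operatorname{span}\{p_{h'},p_{h''}\}$, or $\operatorname{span}\{p_h\}$ if $h$ is affine. Put an Auerbach basis of this space on the list. This is a basis of unit vectors in which every coefficient of $A$ has modulus at most $\|A\|_\nu$. If $v$ passes the tests, then

$$
|A(v)|\le2\varepsilon\|A\|_\nu\tag{8}
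$$

for every $A$ in any of these spaces.

Write $\Gamma_h=\sum_i\nu_ih(y_i)-h(0)\ge0$. We claim that a gate of depth at most $k\le\Delta$ satisfies

$$
h(v)\le h(0)+p_h(v)+4k\varepsilon\Gamma_h.\tag{9}
$$

This is clear for affine gates. For $h=\varphi(h',h'')$, a supporting plane of $\varphi$ at $(h'(v),h''(v))$ gives

$$
\psi=a_1h'+a_2h''+a_0\le h,\qquad \psi(v)=h(v),\qquad a_1,a_2\ge0.
$$

Put $p_\psi=a_1p_{h'}+a_2p_{h''}$ and $\delta=h(0)-\psi(0)\ge0$. Then $\Gamma_\psi\le\Gamma_h+\delta$. The functional $A=p_\psi-p_h$ satisfies

$$
A\le\psi-\psi(0)-p_h\le\big(h-h(0)-p_h\big)+\delta.
$$

The right side is nonnegative and has $\nu$-mean $\Gamma_h+\delta$, while $A$ has mean zero. Therefore $\|A\|_\nu\le2(\Gamma_h+\delta)$. By induction and (8),

$$
\begin{aligned}
h(v)&\le\psi(0)+p_\psi(v)+4(k-1)\varepsilon\Gamma_\psi\\
&\le h(0)-\delta+p_h(v)+4k\varepsilon(\Gamma_h+\delta).
\end{aligned}
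$$

Since $4k\varepsilon\le1$, this proves (9).

Finally, let $\eta=-H(0)\ge0$. We have $\Gamma_H\le\eta$ and $p_H(y_i)\le\eta$, so $\|p_H\|_\nu\le2\eta$. Equations (8) and (9) give $H(v)\le-\eta+4(\Delta+1)\varepsilon\eta\le0$. ∎

*Proof of Theorem 1.* Suppose that (6) fails. We construct a point of $\Omega$ that violates (C2).

*Step 1: The visited states.* For the trajectory in (C1), equation (3) reads

$$
x_t=\lambda^t\Big(-\tfrac12g_{T-t}+\sum_{\tau<t}\lambda^{-\tau}u_\tau g_{\tau-t}\Big),\qquad0\le t<T.
$$

Taking the inner product with $g_{T-t}$, and using $\mu<1/\Lambda$, gives

$$
|x_t|\ge\tfrac12-K\mu\ge\tfrac14.\tag{10}
$$

For $\beta\in\mathbb R^T$, the same formula gives $\sum_t\beta_tx_t=\sum_{-T<k\le T}c_kg_k$. The matrix taking $\beta$ to $c$ has all absolute row and column sums at most $3K$. Its $\ell_1$ and $\ell_2$ operator norms are thus at most $3K$, and

$$
\Big|\sum_t\beta_tx_t\Big|^2\le\|c\|_2^2+\mu\|c\|_1^2
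\le9K^2\big(\|\beta\|_2^2+\mu\|\beta\|_1^2\big).\tag{11}
$$

*Step 2: Reweighting one branch.* Some branch of (1), with network $H$, contains $x_t$ for $M\ge T/R$ of these times. Index them by $i$, and choose lifts $y_i=(x_i,w_i)$ with $H(y_i)\le0$. Take $\nu$ from Lemma 1. By (11), every affine function $A$ satisfies

$$
\Big|\sum_i\nu_iA(y_i)x_i\Big|^2\le\kappa\Big(\sum_i\nu_i|A(y_i)|\Big)^2,
\qquad \kappa=\frac{18K^2}{\Lambda}.\tag{12}
$$

Here we used $\alpha+\mu\le2/\Lambda$, which follows from the failure of (6).

Let $\bar x$ and $\Sigma$ be the mean and covariance of the $x_i$ under $\nu$. Taking $A=1$ gives $|\bar x|^2\le\kappa$. By (10), $\operatorname{tr}\Sigma\ge1/16-\kappa\ge1/32$.

*Step 3: A random point is accepted.* Let $G$ be a standard Gaussian vector in $\mathbb R^n$. Put

$$
a=\sqrt{2\ln(200T)},\qquad \gamma=129Ka,\qquad
v=\gamma\sum_i\nu_i\langle G,x_i\rangle(y_i-\bar y).
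$$

The state component of $v$ is $\gamma\Sigma G$. For a functional $A$ listed in Lemma 2, apply (12) to $y\mapsto A(y-\bar y)$, extending $A$ linearly if necessary. It shows that $A(v)$ is a centered Gaussian with variance at most $\gamma^2\kappa$. Moreover,

$$
\frac{\varepsilon^2}{2\gamma^2\kappa}
=\frac{10^8\ln(200s)}{256\cdot129^2\cdot18}\ge\ln(200s).
$$

All tests therefore pass except with probability at most $4s/(200s)=1/50$. When they pass, both $\bar x$ and $\bar x+\gamma\Sigma G$ lie in $\Omega$.

*Step 4: The accepted point needs too much fuel.* By (C2) and (3), each $x\in\Omega$ equals $-\sum_{\tau\ge0}\lambda^{-\tau}u_\tau g_\tau$ for some input with fuel at most $K$. Hence

$$
|\langle G,x\rangle|\le K\sup_{\tau\ge0}\lambda^{-\tau}|\langle G,g_\tau\rangle|.
$$

The supremum exceeds $a$ with probability at most

$$
\sum_{j\ge0}2Te^{-4^ja^2/2}\le4Te^{-a^2/2}=\tfrac1{50}.
$$

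Applying this to the two points from Step 3 gives $\gamma\,G^\top\Sigma G\le2Ka$, and so $G^\top\Sigma G<1/64$, with probability at least $24/25$.

On the other hand, $G^\top\Sigma G$ has mean $\operatorname{tr}\Sigma\ge1/32$ and second moment at most $3(\operatorname{tr}\Sigma)^2$. By the Paley–Zygmund inequality, it is at least $1/64$ with probability at least $1/12$. This contradiction proves (6).

For random angles, $\langle g_0,g_k\rangle=(2/n)\sum_j\cos(k\theta_j)$. Hoeffding's inequality and a union bound give $\Pr(\mu>\xi)\le4Te^{-n\xi^2/4}$. Thus $\mu\le\sqrt{8\ln(2T)/n}$ with probability at least $1-1/T$. The condition on $n$ then gives $\mu\le1/(2\Lambda)$, and (7) follows. ∎

### B. Tightness

Next, we show that stored trajectories already achieve the whole trade-off.

**Theorem 2.** *For all angles and every integer $1\le R\le T/n$, system (2) has a control invariant certified region with budget $1$ and type $(R,m,s,\Delta)$, where*

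$$
m=\Big\lceil\frac{T+1}{R}\Big\rceil,\qquad s=O(T),\qquad\Delta=O(\log T).
$$

*In particular, $R(n+m+1)=O(T)$.*

*Proof.* Let $\Omega_\rho=\operatorname{conv}\{\hat x_t:t\equiv\rho\pmod R\}$. This is the convex hull of the origin and at most $m$ other points. It is described by $m$ multipliers and $O(n+m)$ affine inequalities, whose maximum has the stated size and depth.

Apply the same convex combination to the stored inputs. This maps $\Omega_\rho$ into $\Omega_{\rho+1}$, and continuing in this way reaches the origin with fuel at most one. The union also contains the demonstration. ∎

### C. Networks of arbitrary depth

Lastly, we consider the covering task, where no bound on depth is needed.

**Theorem 3.** *There are absolute constants $c,q_0>0$ with the following property. Let $q\ge q_0$ be a prime power and $J\ge1$. Suppose that $\Omega$ contains the demonstration of (5), and that every point of $\Omega$ can be steered asymptotically to the origin. If $\Omega$ has type $(1,m,s,\Delta)$ for any $\Delta$, then*

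$$
m>\frac{T}{4q^{3/2}}\qquad\text{or}\qquad s\ge\exp\!\Big(\frac{c\sqrt q}{\ln q}\Big).
$$

The convex hull of the demonstration meets these hypotheses with $m,s=O(T)$. Taking $q$ of order $\log^3T$ shows that polynomial size requires at least a constant times $T/\log^{9/2}T$ variables.

Put $p=(q+1)/d$, and assume $q\ge256$. A uniformly random line contains a given point with probability $p$. It contains two given points with probability $1/d\le p^2$. Below, $l$ is a positive integer.

**Lemma 3.** *Let $\mathcal F$ be a nonempty family of $t$-point sets, where $1\le t\le6l$. Suppose that each set $E$ is contained in at most a fraction $(p/2)^{|E|}$ of its members. Then the union of $12l$ independent random lines contains a member of $\mathcal F$ with probability at least $1/2$.*

*Proof.* Call the lines $L_1,\dots,L_{12l}$. Choose $A\in\mathcal F$ and an injection $\iota:A\to\{1,\dots,12l\}$ uniformly, and put

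$$
Z=\mathbb E_{A,\iota}\prod_{j\in A}\frac{\mathbf 1[j\in L_{\iota(j)}]}{p}.
$$

Then $\mathbb EZ=1$. For an independent copy $(A',\iota')$, let $I=\{j\in A\cap A':\iota(j)=\iota'(j)\}$. The one-point and two-point probabilities give $\mathbb EZ^2\le\mathbb Ep^{-|I|}$.

Given $A$ and $\iota$, a set $E\subseteq A$ lies in $I$ with probability at most $(p/2)^{|E|}(6l)^{-|E|}$. Therefore

$$
\mathbb EZ^2\le\mathbb E\sum_{E\subseteq I}p^{-|E|}\le\Big(1+\frac1{12l}\Big)^{6l}<2.
$$

It follows that $\Pr(Z>0)\ge1/\mathbb EZ^2>1/2$. ∎

For $\sigma\ge0$, define

$$
k=12l\,\lceil\sigma+7l\log_2d\rceil.\tag{13}
$$

Let $\mathcal X$ be a family of point sets that has probability at least $3/4$ when points are selected independently with probability $p/8$. Let $\mathcal Y$ be a set of $k$-tuples of lines that has probability at least $2^{-\sigma}$ under the uniform distribution. In set relations, a tuple stands for the union of its lines.

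A *test* is a pair of real functions $(\alpha,\beta)$ on $\mathcal X$ and $\mathcal Y$. It *fires* on $(X,Y)$ if $\alpha(X)>\beta(Y)$. The *point test* for $j$ is $(\mathbf 1[j\in X],\mathbf 1[j\in Y])$. A sequence of tests is *admissible* if every test other than a point test has the following property: for each $X$, there are at most six earlier tests such that, whenever it fires on $(X,Y)$, one of them does too.

**Lemma 4.** *No admissible sequence of at most $4^l$ tests ends in a test that fires on all of $\mathcal X\times\mathcal Y$.*

*Proof.* Suppose that such a sequence exists. Put $\delta_t=2^{-\sigma-2l-2}(2d)^{-t}$. Process the tests in order, deleting tuples from $\mathcal Y$. All probabilities of tuples refer to the original uniform distribution.

At a test $(\alpha,\beta)$, call a set $B$ with $|B|\le6l$ *good for $X$* if

$$
\Pr\{Y\in\mathcal Y\text{ not deleted earlier}:\ Y\supseteq B,\ \beta(Y)<\alpha(X)\}\le\delta_{|B|}.\tag{14}
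$$

Delete the event in (14) for every good pair $(B,X)$. For fixed $B$, these events are nested. Thus each test deletes probability at most $\sum_td^t\delta_t\le2\delta_0$. The total is at most $2^{-\sigma-1}$, so some tuple is never deleted.

Call $B$ *critical* at a test if it is an inclusion-minimal good set for some $X$. We claim that each test has at most $(2/p)^t$ critical sets of size $t\ge1$.

Otherwise, let $\mathcal F$ be their family, and write $\mathcal F_C=\{B\in\mathcal F:B\supseteq C\}$. Choose an inclusion-maximal $C$ with $|\mathcal F_C|\ge(p/2)^{|C|}|\mathcal F|$. Then $|C|<t$. By maximality, the sets $B\setminus C$ with $B\in\mathcal F_C$ satisfy the hypothesis of Lemma 3. Splitting the $k$ lines into groups of $12l$ shows that their union contains none of these sets with probability at most $2^{-k/(12l)}\le\delta_{6l}$.

For each $B\in\mathcal F_C$, choose an $X$ for which it is a minimal good set. Among these, take one with the least $\alpha(X)$. Every member of $\mathcal F_C$ is good for this $X$. The probability in (14) for $(C,X)$ is therefore at most

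$$
\delta_{6l}+d^{\,t-|C|}\delta_t\le\delta_{|C|}.
$$

So $C$ is good for $X$, which contradicts minimality and proves the claim.

A random $X$ contains a critical set of size greater than $l$ at some test with probability at most $4^l\sum_{t>l}4^{-t}=1/3$. It contains a nonempty critical set of the last test with probability at most $1/3$. Fix $X\in\mathcal X$ for which neither happens.

By induction, every test has a good set $B\subseteq X$ with $|B|\le l$. For the point test for $j$, take $X\cap\{j\}$. For another test, take the union of the sets already found for its at most six predecessors. Its event in (14) is empty, because those tuples have been deleted. A minimal good subset of this union is critical, so it has size at most $l$.

At the last test, a minimal good subset of $X$ must be empty. Since that test always fires, it deletes every remaining tuple. This is a contradiction. ∎

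*Proof of Theorem 3.* Replace $H$ by $\max(H,0)$, which adds one gate. For each spike state and line state, fix a lift at which $H=0$. Put

$$
l=\lceil\log_4(4sd^4)\rceil,\qquad\sigma=m/J,
$$

and define $k$ by (13). We show that

$$
q+1\le64k\log_2d.\tag{15}
$$

Suppose that (15) fails.

*Step 1: Measures on accepted points.* Choose $k$ lines in each block. Give weight $1/(2kJ)$ to each chosen lifted line state. Give weight $1/(2kJ(q+1))$ to the lifted spike at each point of that line, counting multiplicities. This is a probability measure. Its barycenter has $z=0$ and $r=(1/J,\dots,1/J)$.

Let $B\subset\mathbb R^m$ be the convex hull of the $w$-components of all these barycenters. For $w\in B$, the set $(w+B)/2$ occupies at least a fraction $2^{-m}$ of $B$, with volume taken in its affine hull. By averaging, there is $w^\circ\in B$ such that $2w^\circ-w\in B$ for at least a fraction $2^{-m}$ of the choices.

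For each such choice, average its measure with a mixture of these measures whose $w$-barycenter is $2w^\circ-w$. The results all have the same barycenter

$$
\bar y=\big(0,\ (1/J,\dots,1/J),\ w^\circ\big).
$$

The set of these choices lies in the product of its projections onto the $J$ blocks. Hence, for some block $i$, its projection $\mathcal Y$ has probability at least $2^{-m/J}$.

For every $Y\in\mathcal Y$, we have thus obtained a probability measure $\nu_Y$ with barycenter $\bar y$, supported where $H=0$. It gives weight at least

$$
\theta=\frac1{4kJ(q+1)}
$$

to the lifted spike $v_j$ of block $i$ for every $j\in Y$.

*Step 2: Measures with one rejected point.* Let $\mathcal X$ consist of the sets in block $i$ that satisfy $(q+1)/16\le|X|\le q+1$ and meet every line in at most $\log_2d$ points. A random $X$ has mean size $(q+1)/8$, so the size condition fails with probability at most $32/(q+1)$ by Chebyshev's inequality. Its mean intersection with a line is at most $1/4$, so the line condition fails with probability at most $d\cdot4^{-\log_2d}=1/d$. Thus $\Pr(\mathcal X)\ge3/4$.

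For $X\in\mathcal X$, the quantity

$$
\sum_{j\in X}(S^{-t}z_t)_j-(\log_2d)(S^{-t}r_t)_i
$$

is nondecreasing along every trajectory of (5). Since every point of $\Omega$ can be steered to zero,

$$
\sum_{j\in X}z_j\le r_i\log_2d\qquad\text{on }\Omega.\tag{16}
$$

Let $\mu_X$ give weight $\theta$ to each $v_j$ with $j\in X$, and the remaining weight $1-\theta|X|>0$ to

$$
y_X=\frac{\bar y-\theta\sum_{j\in X}v_j}{1-\theta|X|}.
$$

Its barycenter is $\bar y$. At $y_X$, multiply both sides of (16) by $1-\theta|X|$. The left side becomes $|X|/(4kJ)$, and the right side is at most $(\log_2d)/J$. Since (15) fails, $y_X$ violates (16). Hence $H(y_X)>0$.

*Step 3: An admissible sequence.* Associate with each gate $h$ the test

$$
\alpha_h(X)=\int h\,d\mu_X,\qquad\beta_h(Y)=\int h\,d\nu_Y.
$$

The output test always fires. The test of an affine gate never fires, because the barycenters agree.

For $h=\varphi(h',h'')$, a supporting plane of $\varphi$ at $(h'(y_X),h''(y_X))$ gives

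$$
h=a_1h'+a_2h''+a_0+\varrho,\qquad a_1,a_2\ge0,\quad\varrho\ge0,\quad\varrho(y_X)=0.
$$

Put $\xi_j=\varrho(v_j)$. Integration yields

$$
\alpha_h-\beta_h\le a_1(\alpha_{h'}-\beta_{h'})+a_2(\alpha_{h''}-\beta_{h''})
+\theta\Big(\sum_{j\in X}\xi_j-\sum_{j\in Y}\xi_j\Big).\tag{17}
$$

The vector $\xi$ depends on $X$. However, it always lies in the span of the four vectors obtained by evaluating $1,h,h',h''$ at the $d$ lifted spikes. The nonnegative vectors in this span form a pointed cone of dimension at most four. This cone has at most $d^3$ extreme rays, since each is determined by at most three zero coordinates. By Carathéodory's theorem, $\xi$ is a sum of at most four vectors on these rays.

Order the points. For a generator $\omega$ of each ray, add the $d$ prefix tests

$$
\Big(\sum_{j\in X,\ j\le t}\omega_j,\ \sum_{j\in Y,\ j\le t}\omega_j\Big).
$$

Such a test fires only if the preceding prefix test or the point test for $t$ fires. By (17), the test of $h$ fires only if the test of $h'$, the test of $h''$, or one of four full-sum tests determined by $X$ fires.

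Together with the point tests, we obtain an admissible sequence of length at most

$$
d+(s+1)(1+d^4)\le4sd^4\le4^l.
$$

This contradicts Lemma 4 and proves (15).

If $m\le T/(4q^{3/2})$, then $\sigma\le\sqrt q$, because $T=2Jd$ and $d\le2q^2$. Now (15) gives $q=O(l\sqrt q\log q+l^2\log^2q)$. Thus $l$ is at least a constant times $\sqrt q/\log q$. Since $l=O(\log s+\log q)$, the theorem follows for large $q$. ∎

## V. Example

In this section, we evaluate Theorem 1 for standard designs. The constants are too large for a simulation to be informative, so the comparison is asymptotic.

Consider (2) and (4) with $K=2$. Suppose that the online problem has size polynomial in $T$ and depth $O(\log T)$. This includes every ICNN with a fixed number of layers and polynomial width. Then $\Lambda=O(\log^4T)$, so (7) applies to typical frequencies when $n$ is a sufficiently large multiple of $\log^9T$.

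| Terminal components | Branches $R$ | Variables $m$ | Horizon |
|---|---|---|---|
| Stored states [2] | about $T$ | $N$ | $N=1$ suffices |
| Their convex hull [3] | $1$ | about $N+T$ | $N=1$ suffices |
| ICNN satisfying Assumption 1 and certifying $x_s$ | $1$ | $N$ | $N\ge c'T/\log^4T$ is necessary |

Here $c'>0$ is independent of $T$. Thus the ICNN controller must predict over the whole task up to a logarithmic factor, although the plant has only polylogarithmically many states.

The same parameters give a purely polyhedral statement. The convex hull of the demonstration has at most $T+2$ vertices in dimension $\Theta(\log^9T)$. Every linear formulation of it with polynomially many inequalities needs at least a constant times $T/\log^4T$ variables. This remains true for any set between the hull and a fixed dilation of it.

In contrast, $\min_t\|x-\hat x_t\|_\infty$ is computed by a signed ReLU network with $O(nT)$ units. Its zero set is a certified region that needs no extra variables. The $T$ integer choices reappear as the isolated minima of this function.

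## VI. Summary and Future Direction

In this paper, we proved lower bounds on the decision variables needed to certify a repeated task with networks that are convex by construction. For typical oscillator banks of sufficiently large dimension, and networks of polynomial size and polylogarithmic depth, stored trajectories give the optimal trade-off between branches and variables up to logarithmic factors. For a designed plant, a single convex region containing the data needs nearly $T$ variables at polynomial size and any depth.

It remains open whether Theorem 1 holds without a depth restriction or with large semidefinite constraints. Another question is whether signed networks, such as those of [4], can give small certificates whose convexity is verified by other means.
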